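# The Shuffle Step in Parallel External Memory beyond Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner and Jacob bounded the parallel I/O-complexity of the MapReduce shuffle from below by way of sparse matrix vector multiplication. Their theorem covers semiring programs, which cannot subtract, on $P\le H/B$ processors, where $H$ is the number of intermediate pairs and $B$ the block size. We prove the same bounds over the reals for programs that may subtract and may mix many elements into one word. We require only that they keep $O(H)$ words in internal memory and amplify a relative error in one stored word by at most a constant. Amplification $\kappa$ weakens the bound by at most a factor $\kappa$. With $\Omega(H/B)$ processors, our bound holds for arbitrary operations and data-dependent addresses, and it extends to every larger $P$. Some restriction is necessary. For polynomial block size, caches of three blocks and sufficiently sparse matrices, a parallel form of a recent coding technique beats the semiring bound by a factor $\kappa^{\Omega(1)}$, for every $\kappa\le\min\{H/(PB),\log H\}$.

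## 1 Introduction

A round of MapReduce [8] redistributes all its intermediate data in the shuffle step. Greiner and Jacob [13] analysed this step in the parallel external memory model (PEM) and found that either sorting or direct delivery is optimal. Their lower bound assumes that the program computes in a semiring. Every useful word then belongs to a single key, and the proof follows that key through memory.

This assumption is now known to matter. Li, Li and Liu [15] beat the classical I/O bound for sorting by combining unrelated records and cancelling them later. We therefore ask for which programs with cancellation the bound for the shuffle step remains true.

**MapReduce framework.** In one round, $N_M$ map operations with $v$ input elements each emit $H$ pairs in total. These are consumed by $N_R$ reduce operations with $w$ output elements each. As in [13], we model this by a *combined matrix vector product* with a sparse $N_R\times N_M$ matrix. Its difficulty depends on the layout of the matrix through the quantity $\Lambda$ in Table 1.

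| Layout | Order of the entries | $\Lambda$ |
|---|---|---|
| mixed column | by column, arbitrary within a column | $N_Rw/B$ |
| column major | by column, then by row | $\min\{N_MN_Rw/H,\ N_Rw/B\}$ |
| best-case | chosen by the program | $N_MN_Rvw/(HB)$ |

*Table 1. The three layouts.*

Let $M$ be the cache size and $d=\max\{2,\min\{M/B,H/(PB)\}\}$. The main theorem of [13] states that semiring programs on $P\le H/B$ processors need

$$\Omega\Big(\min\Big\{\frac HP,\ \frac H{PB}\log_d\Lambda\Big\}\Big) \tag{1}$$

parallel I/Os, provided that for a fixed $\epsilon>0$

$$H/N_R\le N_M^{1-\epsilon}\qquad\text{and}\qquad H/N_M\le N_R^{1-\epsilon}. \tag{2}$$

For the best-case layout it requires $\epsilon=5/6$, and its $\Lambda$ has $\min\{M,H/P\}$ in place of $B$.

**Related work.** The counting method behind (1) is due to Aggarwal and Vitter [1] and was adapted to sparse matrices in [4, 12]. Jacob, Lieber and Sitchinava [14] point out how heavily lower bounds in the PEM rely on indivisible elements. Recent bounds for sparse matrix products also exclude cancellation [9].

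Farhadi et al. [10] removed indivisibility for sorting, conditional on the undirected network coding conjecture. That conjecture is false [19]. The algorithm of [15] sorts $N$ integers of $\Theta(\log N)$ bits on one processor with

$$O\Big(\frac NB\Big(1+\frac{\log N}{(\log(M/B))^{1-\varepsilon}(\log M)^{\varepsilon}}\Big)\Big)$$

I/Os, for every fixed $0<\varepsilon<1/2$. Cao [6] proves limits on coding and discusses lower bounds for linear codes by Wang and Wu and by Nunley. Those results concern messages with one source and one destination. In our task, an input element has many destinations and an output element has many sources.

Numerical stability as a hypothesis for lower bounds goes back to Miller [16]. Ailon [2] uses bounded conditioning for the Fourier transform.

**Our contribution.** Our main result, Theorem 7, holds for every $P$, all three layouts and all but a $2^{-H}$ fraction of the instances, and it does not need (2). It has two parts.

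- A real program with $+,-,\times$ that amplifies the error of one stored word by at most $\kappa$ needs
$$\Omega\Big(\frac{H\log\Lambda}{P\log H+\kappa PB\log d}\Big)$$
parallel I/Os, if it keeps $O(H)$ words in the caches or if $H/(PB)\ge\log H$.
- Every deterministic algorithm for real inputs, whatever its operations, needs
$$\Omega\Big(\frac{H\log\Lambda}{P\log H+H}\Big)$$
parallel I/Os.

Semiring programs satisfy the first hypothesis with $\kappa=1$, so the theorem of [13] is a special case. Under (2), the second part gives (1) for all algorithms when $P=\Theta(H/B)$.

Theorem 6 is an algorithm showing that a loss polynomial in $\kappa$ is unavoidable. It also shows that (1) can fail as soon as $H/(PB)$ is unbounded. It adapts the coding technique of [15, 17]. What it adds is control of parallel time and of amplification. On one processor it is slower than [15].

**Outline.** Section 2 defines the model, and Section 3 relates it to semiring programs. Section 4 contains the algorithms. Section 5 states the lower bounds, which are proved in the appendix.

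## 2 The parallel external memory model

The PEM [3] has $P$ processors with private caches of $M\ge3B$ words, and a shared memory divided into blocks of $B$ words. In one parallel I/O, each processor may read or write one block. Reads may be concurrent and writes are exclusive. Memory outside the input is initially zero. Logarithms are binary.

**The task.** Put $n=N_Mv$ and $m=N_Rw$. Throughout,

$$\max\{2,B,n,m\}\le H\le N_MN_R .$$

An *instance* consists of $H$ distinct positions in an $N_R\times N_M$ matrix. Each position has an origin in $\{1,\dots,v\}$ and a destination in $\{1,\dots,w\}$. In the mixed column layout, the instance also includes the order within each column.

The column and origin of an entry $h$ name one of the $n$ input elements, $c(h)$. Its row and destination name one of the $m$ output elements, $r(h)$. Given values $a_h\in\mathbb R$ and $x\in\mathbb R^n$, the task is to compute

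$$y_i=\sum_{h:\,r(h)=i}a_hx_{c(h)} .$$

Thus $y=Ax$ for an $m\times n$ matrix $A$. The values, $x$ and $y$ occupy three separate contiguous arrays, and the orders of $x$ and $y$ are fixed. We call the blocks of the first array *value blocks*. We write $\|x\|$ for the maximum norm and $\|A\|$ for the largest absolute row sum.

**Algorithms and programs.** Both of the following may depend on the instance, and both must be correct for all real values.

In a *general algorithm*, the action of a processor, the address it uses and the content it writes are arbitrary functions of the blocks it has read so far. We do not limit its cache.

In a *polynomial program*, the sequence of I/Os is fixed. Between I/Os, a processor may replace the content of its cache by any real polynomials in that content, free of charge.

**Amplification and space.** Execute a polynomial program serially: within a parallel I/O, perform first the reads and then the writes, each in order of processor number. A *word* $z$ is the content of one memory cell at one moment between operations. It is a polynomial in $(A,x)$. Let $g_z$ be the derivative of the final vector $y$ with respect to a change of that cell at that moment. To first order, a relative error $u$ in the word changes $y$ by $u\,z\,g_z$.

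A word is *live* if $z$ is not constant and $g_z\not\equiv0$. The program has *amplification at most* $\kappa\ge1$ if every live word satisfies

$$\|z\,g_z\|\le\kappa\,\|A\|\,\|x\|\qquad\text{for all values.} \tag{3}$$

Its *space* is the largest number of live words in all caches together at one moment. This is at most $PM$.

Condition (3) does not limit the number of keys in a word. For example, replace $q$ input elements by their Walsh–Hadamard transform, move the results, and invert the transform before multiplying. Each transformed word has magnitude at most $q\|x\|$ and satisfies $\|g_z\|\le\|A\|/q$, so (3) holds with $\kappa=1$.

## 3 A comparison to the semiring model

**Lemma 1.** *Let $z$ be live. If (3) holds, then $zg_z$ is bilinear in $(A,x)$. If $zg_z$ is bilinear, then $z$ is homogeneous of bidegree $(1,0)$, $(0,1)$ or $(1,1)$ in $(A,x)$, and $g_z$ has the complementary bidegree.*

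*Proof.* A real polynomial in $\alpha$ that is bounded by a multiple of $|\alpha|$ is a multiple of $\alpha$. Apply this after scaling $A$, and then after scaling $x$, to get the first claim. The second holds because the factors of a non-zero homogeneous polynomial are homogeneous, in each of the two gradings. ∎

A semiring program, run over the reals, is a polynomial program whose operations have non-negative integer coefficients.

**Lemma 2.** *A semiring program has amplification at most $1$ and space at most $\min\{PM,2H\}$.*

*Proof.* Fix a moment. Each $y_i$ is a polynomial with non-negative coefficients in the current words. Hence every monomial of $zg_{z,i}$ occurs in $y_i$, and Lemma 1 applies to every live word.

Apply the chain rule to the operators $\sum_h a_h\,\partial/\partial a_h$ and $\sum_j x_j\,\partial/\partial x_j$. Summing over the live words gives

$$y_i=\sum_{\deg_Az=1}zg_{z,i}=\sum_{\deg_xz=1}zg_{z,i}.$$

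All coefficients are non-negative integers. So each $zg_{z,i}$ is a partial sum of $y_i$, which proves (3) with $\kappa=1$. Over all $i$, each of the two sums contains $H$ monomials, and every live word contributes at least one. ∎

## 4 Upper bounds for the shuffle step

**Block circuits.** A *block circuit* is an acyclic circuit whose gates compute one block from two blocks by a polynomial map. A circuit of size $Z$ and depth $D$ can be executed level by level with $O(Z/P+D)$ parallel I/Os and $3B$ words per cache.

A linear block circuit has *weight at most* $\omega\ge1$ if two conditions hold:

- Every word is a linear form of $\ell_1$-norm at most $\omega$ in the inputs.
- Adding $1$ to a word, in any subset of its uses, changes the outputs by at most $\omega$ in $\ell_1$-norm.

Composing circuits that compute permutations preserves a bound on the weight.

**Lemma 3.** *Suppose that every permutation of $H$ words has a linear block circuit of size $Z$, depth $D$ and weight $\omega$. Then every instance, in every layout, has a polynomial program with amplification at most $\omega^2$, space at most $3PB$ and $O((Z+H/B)/P+D+\log H)$ parallel I/Os.*

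*Proof.* Pad all arrays with zeros to length $H$.

1. Permute $x$ so that the elements in use come first, in their original order.
2. Write $x_{c(h)}$ for all entries $h$, sorted by $c(h)$. Each block of this array needs at most $B$ consecutive elements, and hence one gate.
3. Permute these copies into the order of the values and multiply.
4. Permute the products into the order of $r(h)$.
5. Form the sums for the output elements in use, stored contiguously. Each block of products contributes to at most two blocks of sums. Binary trees add the contributions, with total size $O(H/B)$ and depth $O(\log H)$.
6. Permute the sums to their final positions.

A word in one of the first two permutations has $|z|\le\omega\|x\|$ and $\|g_z\|\le\omega\|A\|$. A word in one of the last two has $|z|\le\omega\|A\|\|x\|$ and $\|g_z\|\le\omega$. Every other live word is a value, a copy of an input element or a partial sum, and it satisfies (3) with $\kappa=1$. ∎

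We use the Slepian–Duguid theorem in its iterated form [5]: *every permutation of a product of $f$ finite sets is a composition of $2f-1$ permutations, each of which changes only one coordinate.*

To apply it, pad the array to a power of two and repack it with $2^{\lfloor\log B\rfloor}$ words per block. Packing and unpacking have size $O(H/B)$, constant depth and weight $1$. An address now consists of *outer* bits, which name the block, and *inner* bits, which name the cell.

### Direct shuffling with many processors

**Proposition 4.** *Let $P\ge H/B$, and suppose that at most $k$ entries contribute to any output element. Then a semiring program solves the task with $O(\min\{H/P+\log(2Bk),\ \log H\})$ parallel I/Os.*

*Proof.* For the first bound, order the entries by $r(h)$ and give each processor at most $\lceil H/P\rceil$ consecutive ones. It reads two blocks per entry and accumulates its contribution to the current output block. It shares at most two output blocks with other processors. Each of these has at most $Bk$ contributors, who add their blocks in a binary tree.

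For the second bound, take each address bit as a coordinate. A permutation that changes only one bit needs one gate per block. Lemma 3 applies with $Z=O(\frac HB\log H)$ and $D=O(\log H)$, and the resulting program only copies, multiplies and adds. ∎

### Coded shuffling

The technique in this subsection originates in OpenAI's work on integer multiplication and Fourier transforms (see [15, 17]). It uses a finite network with projections as labels, together with a recursion on address fields. Li, Li and Liu [15] brought it to external memory. We claim no novelty for the network. We give a two-stage version with real coefficients in full.

A *labelled network* computes with real values, each located at a *label*, which is a square matrix over $\mathbb F_2$. Linear combinations of values at the same label are free. A *move* copies a value from label $X$ to label $X'$ at the price $\operatorname{rank}(X'-X)$.

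**Lemma 5.** *Let $\mu=256$. For some power of two $W$, there is a network with $\mu\times\mu$ labels and $W$ independent inputs that reproduces each input at its starting label plus $I$. Its total price is $\rho W\mu$ with $\rho<1$.*

*Proof.* Let $i,j,k$ range over the $560$ three-element subsets of a set of size $16$. Let $u_i\in\mathbb F_2^{16}$ be the indicator vector of $i$, and put $E_i=u_iu_i^{\mathsf T}$. This is an idempotent of rank $1$.

Write $i\perp k$ if $|i\cap k|$ is even. In that case $E_iE_k=E_kE_i=0$, so $I-E_i-E_k$ has rank $14$.

The real matrix $F_{ik}=(|i\cap k|-1)/2$ satisfies

$$(Fp)_i-\sum_{k\perp i}F_{ik}p_k=p_i \tag{4}$$

for every vector $p$. The vector $Fp$ is determined by $17$ linear forms: the sum of all $p_k$ and, for each of the $16$ points, the sum over the sets containing it.

*Two gadgets.* Both have $16\times16$ labels. Their inputs are $p_i$ at $E_i$, $q_i$ at $0$, and an auxiliary value $o_{ik}$ at $0$ for each pair $i\perp k$.

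The first gadget works as follows.

1. Move $o_{ik}$ to $E_k$ and form $o_{ik}+p_k$. Move this sum to $I-E_i$ and from there to $I$.
2. Move every $p_i$ to $I$. There, recover the $o_{ik}$ and compute the $17$ forms for $Fp$. Move these forms to $0$.
3. At $0$, form $q_i+(Fp)_i+\sum_{k\perp i}F_{ik}o_{ik}$. Move it to $I-E_i$ and subtract $\sum_{k\perp i}F_{ik}(o_{ik}+p_k)$.

By (4), it delivers $p_i$ at $I$ and $p_i+q_i$ at $I-E_i$.

The second gadget works as follows.

1. At $0$, form $o_{ik}+q_k$. Move it to $E_i$ and from there to $I-E_k$.
2. Move every $q_k$ to $I-E_k$. There, recover the $o_{ik}$ and move them to $I$. Move the $17$ forms for $Fq$ from $0$ to $I$.
3. At $E_i$, form $p_i-\sum_{k\perp i}F_{ik}(o_{ik}+q_k)$. Move it to $I$ and add $(Fq)_i+\sum_{k\perp i}F_{ik}o_{ik}$.

It delivers $p_i+q_i$ at $I$ and $q_i$ at $I-E_i$.

Both gadgets deliver every $o_{ik}$ at $I$. Each pays $1+14+1=16$ per auxiliary value, $15+15$ per index $i$, and an overhead of $17\cdot16=272$.

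*The network.* For every pair $(i,j)$, start with an input $p_{ij}$ at $E_i\otimes E_j$ and an input $q_{ij}$ at $0$.

For each $j$, run the first gadget over the index $i$, with every label $X$ replaced by $X\otimes E_j$. This gives $p_{ij}$ at $I\otimes E_j$ and $p_{ij}+q_{ij}$ at $(I-E_i)\otimes E_j$. Move both values by $(I-E_i)\otimes(I-E_j)$, at the price $225$ each, and negate the first.

For each $i$, run the second gadget over the index $j$, with $X$ replaced by $(I-E_i)\otimes I+E_i\otimes X$. The two values are at the required starting labels. Both substitutions preserve the ranks of differences. We obtain $q_{ij}$ at $I$ and $p_{ij}+q_{ij}$ at $I-E_i\otimes E_j$.

Finally, move $q_{ij}$ to $I-E_i\otimes E_j$ at the price $1$ and subtract, which leaves $p_{ij}$ there. Over $\mathbb F_2$, both inputs have been displaced by $I$. The pair has paid $2(15+225+15)+1=2\mu-1$.

Every auxiliary value is a separate input of the network. It travels from $0$ to $I$ and pays $16$ inside its gadget and $240$ outside, so $\mu$ in total. The saving of $560\cdot560$ exceeds the overhead of $2\cdot560\cdot272=560\cdot544$. To make $W$ a power of two, add inputs that move directly from $0$ to $I$. ∎

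**Theorem 6.** *There is an absolute constant $\theta>0$ with the following property. Fix $\gamma>0$, and let $H^\gamma\le B\le H^{1-\gamma}$ and $1\le\kappa\le\min\{H/(PB),\log H\}$. Then every instance, in every layout, has a polynomial program with amplification at most $\kappa$, space at most $3PB$ and*

$$O\Big(\frac{H\log H}{\kappa^{\theta}PB}\Big)$$

*parallel I/Os. The implied constant depends only on $\gamma$.*

*Proof.* We may assume that $H$ is large in terms of $\gamma$.

*Shears.* A *$t$-shear* takes a field $\sigma$ of $t$ outer bits and a field $u$ of $t$ inner bits. It moves the word at $(\sigma,u)$ to $(\sigma\oplus u,u)$ and leaves the other address bits unchanged. Suppose that $\mu^\nu$ divides $t$ and that there are $\nu\log W$ further outer bits. We claim that, for an absolute constant $C_0\ge1$, the shear has a circuit with

$$\text{size per block}\le\rho^\nu t+C_0\mu^\nu,\qquad \text{depth}\le C_0^\nu t,\qquad \text{weight}\le C_0^\nu. \tag{5}$$

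For $\nu=0$, treat the $t$ bits one after another.

For $\nu>0$, use $\log W$ of the further outer bits to split the array into $W$ streams. View $\sigma$ and $u$ as vectors of $\mu$ fields with $t/\mu$ bits each. For a label $X$, let $\Sigma_X$ be the permutation $(\sigma,u)\mapsto(\sigma+Xu,u)$. Then $\Sigma_X\Sigma_{X'}=\Sigma_{X+X'}$.

Run the network of Lemma 5 on whole streams, storing a stream $\xi$ at label $X$ as the array $\Sigma_X\xi$. Linear combinations are taken word by word, and a move applies $\Sigma_{X'-X}$. Regard each given array as the stored form of an input at its starting label $X$. The corresponding output is this array permuted by $\Sigma_{X+I}\Sigma_X^{-1}=\Sigma_I$, which is the $t$-shear.

Split each move into moves of rank one. For a difference $\alpha\beta^{\mathsf T}$, choose coordinates in which $\alpha$ is the first basis vector for $\sigma$ and $\beta^{\mathsf T}u$ is the first field of $u$. The first change only renames blocks, and the second permutes words within blocks. In these coordinates the move is a $(t/\mu)$-shear, which we perform recursively.

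There are $\rho W\mu$ recursive calls, each on a $1/W$ fraction of the blocks. The size per block therefore satisfies

$$Z_\nu(t)\le\rho\mu\,Z_{\nu-1}(t/\mu)+O(1).$$

The depth grows by a constant factor per level, since the network is fixed.

For the weight, note that every call computes a permutation. Hence each input word of a call is a form of bounded $\ell_1$-norm, and a change in the output of a call is magnified by a bounded factor. Each word of the network enters a bounded number of gates and calls. So the weight also grows by a constant factor per level. This proves (5).

*Permutations.* Put $C=\max\{C_0,\mu/\rho\}^2$, $\nu=\lfloor\log_C\kappa\rfloor$ and $\theta=\log(1/\rho)/\log C\le1/2$. Then

$$C_0^\nu\le\sqrt\kappa,\qquad \mu^\nu\le\rho^\nu\sqrt{\log H},\qquad \rho^\nu=O(\kappa^{-\theta}).$$

Let $t$ be the largest multiple of $\mu^\nu$ not exceeding $\frac\gamma2\log H$. For large $H$ we have $t\ge\frac\gamma4\log H$, and there are at least $t$ inner bits and $t+\nu\log W$ outer bits.

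Apply the Slepian–Duguid theorem with the inner bits as one coordinate and the outer bits cut into $O(1/\gamma)$ fields of at most $t$ bits. A permutation that changes only inner bits needs one gate per block. To change an outer field, extend it to $t$ bits, exchange it with $t$ inner bits, permute within blocks and exchange back. An exchange consists of the updates $u\leftarrow u\oplus\sigma$, $\sigma\leftarrow\sigma\oplus u$ and $u\leftarrow u\oplus\sigma$. The middle update is a shear, and the other two act within blocks.

Every permutation thus has a circuit of size $O(\frac HB\kappa^{-\theta}\log H)$, depth $O(\sqrt\kappa\log H)$ and weight at most $\sqrt\kappa$. Since $\kappa\le H/(PB)$ and $\theta\le1/2$, we have $\sqrt\kappa\le\frac H{PB}\kappa^{-\theta}$. Lemma 3 completes the proof. ∎

## 5 Lower bounds for the shuffle step

With cancellation, a word no longer has a key, so the configurations counted in [13] are not available. We follow derivatives instead. For each entry, the chain rule yields two signed unit flows through the program. One connects its value to its input element, and the other connects its value to its output element. Condition (3) bounds how much of these flows one word can carry. We round the flows to one tree per input or output element, and count the trees.

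The product of a forward and a backward coefficient, which defines our flows, also underlies Ailon's potential [2]. Counting access graphs separately from the data is an idea used in [10]. The doubling argument in part (b) below is classical [7, 18].

**Theorem 7.** *Fix one of the three layouts, any $P\ge1$, and numbers $\kappa\ge1$ and $S\ge0$. Put*

$$\delta=2+\min\Big\{\frac S{PB},\ \frac H{PB}+\log H\Big\}.$$

*Each of the following holds, with an absolute constant, for all but a $2^{-H}$ fraction of the instances.*

*(a) Every polynomial program with amplification at most $\kappa$ and space at most $S$ has parallel I/O-complexity*

$$\Omega\Big(\max\Big\{\frac H{PB},\ \frac{H\log\Lambda}{P\log H+\kappa PB\log\delta}\Big\}\Big).$$

*(b) Every general algorithm has parallel I/O-complexity*

$$\Omega\Big(\max\Big\{\frac H{PB},\ \frac{H\log\Lambda}{P\log H+H}\Big\}\Big).$$

**Corollary 8.** *Assume (2) for any fixed $\epsilon>0$, and let $P\le H/B$. In all three layouts, the bound (1) holds for*

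- *polynomial programs with amplification $O(1)$, if their space is $O(H)$ or if $H/(PB)\ge\log H$;*
- *all general algorithms, if $P=\Omega(H/B)$.*

*Proof.* In the first case $\log\delta=O(\log d)$, because the space is also at most $PM$. In the second case $H=O(PB)$. Both cases therefore give

$$\Omega\Big(\frac{H\log\Lambda}{P(\log H+B\log d)}\Big).$$

If $B\log d\ge\log H$, this is the second term of (1).

Otherwise $B<\log H$. Condition (2) gives $N_R\ge H^\epsilon$ and $N_MN_R/H\ge\max\{N_M,N_R\}^\epsilon\ge H^{\epsilon/2}$. Hence

$$\Lambda\ge H^{\epsilon/2}/B \tag{6}$$

in every layout. For large $H$ this yields $\log\Lambda=\Omega(\log H)$, and we obtain the first term of (1). ∎

By Lemma 2, Corollary 8 contains the main theorem of [13]. The algorithms given there match it in their parameter range, up to their additive term $\log P$.

For $P\ge H/B$ and under (2), Theorem 7(b) matches Proposition 4 up to an additive $O(\log(2Bk))$. Indeed, if $B\le H^{\epsilon/4}$, then (6) makes the lower bound $\Omega(\min\{H/P,\log H\})$. Otherwise $\log H=O(\log B)$.

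### Combining the bounds

**Corollary 9.** *Fix $\gamma>0$. Let $M=3B$, $P\le H/B$, $H^\gamma\le B\le H^{1-\gamma}$ and $\Lambda\ge H^\gamma$, and put $L=\frac H{PB}\log H$.*

*(i) For $1\le\kappa\le\min\{H/(PB),\log H\}$, the worst-case complexity of polynomial programs with amplification at most $\kappa$ is $\Omega(L/\kappa)$ and $O(L/\kappa^\theta)$.*

*(ii) As $H\to\infty$, the worst-case complexity of unrestricted polynomial programs is $\Theta(L)$ if and only if $H/(PB)$ stays bounded.*

*Proof.* Here $\delta\le5$, $\log\Lambda=\Theta(\log H)$ and $\log H=O(B)$. Part (i) follows from Theorems 6 and 7(a). Part (ii) follows from Theorem 7(b), and from Theorem 6 with $\kappa=\min\{H/(PB),\log H\}$. ∎

For example, the parameters $N_M=N_R=N$, $v=w=1$, $H=N^{7/6}$ and $B=\sqrt N$ satisfy these hypotheses in all three layouts. They also satisfy the hypotheses of [13].

## 6 Conclusion

The semiring bound for the shuffle step survives cancellation if errors are amplified by at most a constant and the space is linear. It survives arbitrary operations if there is a processor for every constant number of blocks. In the range of Corollary 9, this number of processors is the exact threshold, and the possible gain from amplification $\kappa$ is $\kappa^{\Theta(1)}$.

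The exponent $\theta$ in our algorithm is very small, and we do not know the true exponent. We give no matching algorithms outside the sparsity range (2). It also remains open whether (1) holds for all polynomial programs when $d\ge B$.

## Appendix: Lower bounds

We begin with two reductions. When all values and input elements equal $1$, every value block must be read, since otherwise changing it would leave the run unchanged. So an algorithm with $\ell$ parallel I/Os satisfies

$$P\ell\ge\lceil H/B\rceil. \tag{7}$$

This proves the first term in both parts of Theorem 7. Together with $\ell\ge1$, it also proves the second terms when $\Lambda<2^{14}$. From now on let $\Lambda\ge2^{14}$. Note that $\Lambda\le H$ in every layout.

A *slot* is a pair of a processor and a time step.

### Different abstract matrix conformations

For the $b$th value block, let $R_b$ and $C_b$ be the sets of all $r(h)$ and all $c(h)$ over its entries $h$. The sequence of pairs $(R_b,C_b)$ is the *signature*. In the best-case layout, an instance has a signature if some order of its entries produces it. The following count is along the lines of [4, 13].

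**Lemma 10.** *At most an $(8e/\Lambda)^H$ fraction of the instances have a given signature. In the two column layouts, this remains true if only the sets $R_b$ are given.*

*Proof.* *Mixed column layout.* Fix the column sizes $k_j$ and the origin at every storage position. The number of choices for the sequence of the $r(h)$ is

$$\prod_j\frac{N_R!}{(N_R-k_j)!}\,w^{k_j}\ge(N_Rw/e)^H .$$

Given the $R_b$, at most $B^H$ choices remain.

*Column major layout.* There are $\binom{N_MN_R}{H}(vw)^H\ge(nm/H)^H$ instances. There are at most $4^H$ choices for the column sizes and $v^H$ for the origins. The sizes cut the value blocks into at most $N_M+H/B$ pieces, each lying within one column. Since a piece is sorted by row, the instance is then determined by $H$ distinct pairs of a piece and an element of its set $R_b$. There are at most $\binom{BN_M+H}{H}\le(e(1+BN_M/H))^H$ such choices. The fraction is therefore at most

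$$\Big(4e\Big(\frac H{N_MN_Rw}+\frac B{N_Rw}\Big)\Big)^H\le(8e/\Lambda)^H .$$

*Best-case layout.* The instance is an $H$-element subset of $\bigcup_bR_b\times C_b$, a set of size at most $HB$. This leaves at most $(eB)^H$ of the at least $(nm/H)^H$ instances. ∎

### Polynomial programs

**Normalisation.** Let $c_0\le1$ be a small absolute constant, and put

$$\ell=\Big\lfloor\frac{c_0H\log\Lambda}{P\log H+\kappa PB\log\delta}\Big\rfloor .$$

We bound the fraction of instances that have a program with at most $\ell$ parallel I/Os, amplification at most $\kappa$ and space at most $S$. Pad each program to exactly $\ell$ steps. We may assume (7), since otherwise there is no such program. The choice of $\ell$ gives $P\ell\le H$ and $\ell\le\frac H{PB}\log H$.

Put $s=\lceil\delta^2\rceil$. By the definition of $\delta$, either $s\ge S/(PB)$ or $s\ge\ell$. Cut time into *epochs* of $s$ steps, the last possibly shorter.

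**Abstraction.** The *graph* of a program has a vertex for each pair of a processor and an epoch, for each input block and for each output block. Loops and parallel edges are allowed. There are two kinds of edges.

- A *cache edge* joins consecutive epochs of one processor. It carries the live words in that cache at the boundary between the epochs.
- For each block address, list the slots that access it, in serial order. Put the input vertex first if it is an input block, and the output vertex last if it is an output block. A *disk edge* joins the vertices of consecutive members of the list. It carries the live words of the block between these two members.

Input and output vertices have degree at most $1$, and all degrees are at most $2s+2$. In particular, concurrent reads create no vertices of large degree.

By (7), there are at most $P\ell+\lceil m/B\rceil\le2P\ell$ disk edges. The cache edges carry at most $S(\lceil\ell/s\rceil-1)\le P\ell B$ words. So the total number of words on edges is

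$$Q\le3P\ell B. \tag{8}$$

The graph is determined by naming, for each slot and each output vertex, its predecessor in its list, if it has one. There are at most $P\ell+2H+1\le4H$ options each time. Hence there are at most $(4H)^{2P\ell}$ graphs.

**Description of programs.** For an entry $h$, let $\pi_h$ be the input with $a_h=x_{c(h)}=1$ and all other variables zero. For a word $z$, define

$$\varphi_h(z)=g_{z,r(h)}\,\frac{\partial z}{\partial a_h},\qquad \psi_h(z)=g_{z,r(h)}\Big(\frac{\partial z}{\partial a_h}-\frac{\partial z}{\partial x_{c(h)}}\Big),$$

both evaluated at $\pi_h$. Both vanish on words that are not live. Orient the edges forward in time, and give each edge the sum over its words.

Every read, write or local computation is a polynomial map on the cells it involves. By the chain rule, it preserves the sum of $\varphi_h$ over those cells, and likewise the sum of $\psi_h$. Cells that it does not involve keep both $z$ and $g_z$. So both flows are conserved at all processor vertices.

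At $\pi_h$, the derivatives of $y_{r(h)}$ with respect to $a_h$ and $x_{c(h)}$ both equal $1$. Consequently:

- $\varphi_h$ is a signed unit flow from the block of $a_h$ to the block of $y_{r(h)}$.
- $\psi_h$ is a signed unit flow from the block of $a_h$ to the block of $x_{c(h)}$.

One word may take part in many of these flows. The next lemma shows that its load is small if each key is charged only once.

**Lemma 11.** *Every live word $z$ satisfies*

$$\sum_{i}\max_{h:\,r(h)=i}|\varphi_h(z)|\le\kappa\qquad\text{and}\qquad\sum_{j}\max_{h:\,c(h)=j}|\psi_h(z)|\le\kappa ,$$

*where a maximum over no entries is $0$.*

*Proof.* Put $\eta_h=z(\pi_h)\,g_{z,r(h)}(\pi_h)$. By Lemma 1 and Euler's identity,

$$\varphi_h(z)=(\deg_Az)\,\eta_h,\qquad\psi_h(z)=(\deg_Az-\deg_xz)\,\eta_h .$$

*Bidegree $(1,0)$.* Write $z=\sum_h\zeta_ha_h$ and $g_{z,i}=\sum_jG_{ij}x_j$. Choose $A$ with one entry $\pm1$ in each non-empty row, placed and signed so as to maximise $z$. Choose $x$ to be the sign vector of a row of $G$ with largest $\ell_1$-norm. Then (3) gives

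$$\Big(\sum_i\max_{r(h)=i}|\zeta_h|\Big)\cdot\max_i\sum_j|G_{ij}|\le\kappa .$$

Distinct entries with the same $r(h)$ have distinct $c(h)$. So the left side is at least $\sum_h|\zeta_hG_{r(h),c(h)}|=\sum_h|\eta_h|$, which proves both inequalities.

*Bidegree $(0,1)$.* Here $\varphi_h(z)=0$. Write $z=\sum_jf_jx_j$ and $g_{z,i}=\sum_hG_{ih}a_h$. Let $x$ be the sign vector of $f$, and let $A$ have a single entry $1$. Then (3) gives $\sum_j|f_j|\cdot\max_{i,h}|G_{ih}|\le\kappa$. Since $\eta_h=f_{c(h)}G_{r(h),h}$, the second inequality follows.

*Bidegree $(1,1)$.* Here $\psi_h(z)=0$ and $g_z$ is constant. Let $\zeta_h$ be the coefficient of $a_hx_{c(h)}$ in $z$. In each non-empty row $i$ of $A$, choose an entry $h_i$ maximising $|\zeta_h|$. Let the $x_j$ be independent uniform signs, put $a_{h_i}=\operatorname{sign}(\zeta_{h_i})\,x_{c(h_i)}$, and set all other values to zero.

Then $\|A\|\le1$, $\|x\|=1$ and $\mathbb E\,z=\sum_i|\zeta_{h_i}|$. So (3) gives $\|g_z\|\sum_i|\zeta_{h_i}|\le\kappa$. Since $\eta_h=\zeta_hg_{z,r(h)}$, the first inequality follows. ∎

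We round the flows using the integrality gap of the Steiner cut relaxation [11]: *Let $T$ be a set of vertices of an undirected graph with non-negative edge weights $\lambda$. If every cut that separates two vertices of $T$ has weight at least $1$, then some tree with at most $2\sum\lambda$ edges contains $T$.*

*Proof of Theorem 7(a).* Fix an output element $i$. Its terminals are the block of $y_i$, called the root, and the value blocks $b$ with $i\in R_b$. Give each edge the weight

$$\lambda_i=\sum_{z\text{ on the edge}}\ \max_{h:\,r(h)=i}|\varphi_h(z)| .$$

A cut that separates two terminals separates the root from the block of some $a_h$ with $r(h)=i$. The flow $\varphi_h$ has net value $\pm1$ across this cut, so the cut has weight at least $1$. We obtain a tree containing all terminals, and we prune it until all its leaves are terminals.

Do the same for each input element $j$, using the flows $\psi_h$ and the block of $x_j$ as the root. By Lemma 11, the $n+m$ trees have at most $4\kappa Q$ edges in total.

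A value block has degree $1$, so it lies in a pruned tree exactly when it is a terminal of that tree. The trees therefore determine the signature.

Given the graph, describe each tree by a closed walk from its root that uses each of its edges twice, followed by a separator. By (7) and (8), this produces a string of length at most

$$8\kappa Q+n+m\le26\kappa P\ell B$$

over $2s+3$ letters, which we pad with separators. The number of signatures that can arise is thus at most

$$(4H)^{2P\ell}(2s+3)^{26\kappa P\ell B}=2^{O(\ell(P\log H+\kappa PB\log\delta))}\le\Lambda^{H/2},$$

if $c_0$ is small enough. By Lemma 10, these signatures account for a fraction of at most $(8e/\sqrt\Lambda)^H\le2^{-H}$ of the instances. ∎

### General algorithms

**Normalisation.** Now put

$$\ell=\Big\lfloor\frac{c_0H\log\Lambda}{P\log H+H}\Big\rfloor .$$

Again $P\ell\le H$, we pad to exactly $\ell$ steps, and we may assume (7).

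**Abstraction.** The *trace* of a run records, for each slot, whether it is a read and where the content it reads comes from. The source is an earlier slot, a named input block, or a block that was never written. The trace also records the last slot, if any, that writes each output block. There are at most $(4H)^{2P\ell}$ traces.

A trace defines sets of input blocks, which we call *ancestors*. A processor starts with none. A written block has the ancestors of its writer. A read adds the ancestors of the block read, and an unchanged input block is its own only ancestor. By induction, every processor and every block has at most $2^\tau$ ancestors after $\tau$ steps.

Suppose that two runs have the same trace and that their inputs agree on the ancestors of an output block. By the same induction, they leave the same content in that block.

**Description of algorithms.** The trace may depend on the values, but one trace serves for all entries.

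**Lemma 12.** *A correct algorithm has a trace in which, for every entry $h$, the blocks of $a_h$ and $x_{c(h)}$ are ancestors of the block of $y_{r(h)}$.*

*Proof.* Let $J$ be an integer larger than the number of traces, and let all variables range over $\{1,\dots,J\}$. Some trace occurs on more than a $1/J$ fraction of this grid. For each variable, it therefore occurs on two inputs that differ only in that variable.

If the variable is $a_h$ or $x_{c(h)}$, the two inputs give different values of $y_{r(h)}$, because all variables are non-zero. So the block of that variable is an ancestor of the block of $y_{r(h)}$. ∎

*Proof of Theorem 7(b).* Fix a trace, and count the instances for which it has the property in Lemma 12.

In the column layouts, the at most $H$ pairs $(b,i)$ with $i\in R_b$ lie in a fixed set of at most $2^\ell m\le2^\ell H$ pairs. There are thus at most $(e2^\ell)^H$ choices for the sets $R_b$. By Lemma 10, the fraction of instances is at most $(8e^22^\ell/\Lambda)^H$.

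In the best-case layout, the pairs $(r(h),c(h))$ lie in a fixed set of at most $2^\ell Bm$ pairs. This leaves at most $(e2^\ell Bm/H)^H$ of the at least $(nm/H)^H$ instances. Since $\Lambda\le n/B$, the fraction is at most $(e2^\ell/\Lambda)^H$.

For small enough $c_0$ we have $(4H)^{2P\ell}\,2^{\ell H}\le\Lambda^{H/2}$. Summing over all traces bounds the fraction of instances solvable with $\ell$ parallel I/Os by $(8e^2/\sqrt\Lambda)^H$. This is at most $2^{-H}$, because $\Lambda\ge2^{14}$. ∎
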